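# Group Stability in Shared Resource Pools: The Price of Credit Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a group of agents in a shared resource pool would be better off running a pool of its own. Agents have time-varying demands and capped linear utilities, and they report truthfully. The *core ratio* of an online mechanism is the least $\alpha$ such that no group can make all of its members strictly better off using a $1/\alpha$ fraction of its endowment. With $n$ agents of equal endowment and $T$ rounds, the credit-fair mechanism LendRecoup of Zahedi and Freeman has core ratio $\Theta(\min\{n,T\})$. We give a credit-fair, Pareto-efficient and online strategyproof mechanism with core ratio at most $(H_n+4)H_T$, where $H_k$ is the $k$th harmonic number. When $n$ and $T$ are polynomially related, this is asymptotically optimal among credit-fair, Pareto-efficient mechanisms, including the leading constant. The factor $\ln n$ is caused by credit fairness itself. Efficiency and sharing incentives are compatible with ratio $32H_T$. Efficiency alone is compatible with ratio $H_T$, which is exactly optimal as $n\to\infty$. In the same limit, efficiency and credit fairness force a ratio of at least $T-1$.

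## 1 Introduction

We consider agents who place their resources in a common pool so that one agent's idle capacity can serve another's peak demand. Research groups that contribute machines to a university cluster are a typical case.

Such a pool lasts only if its members want to belong to it. The usual requirement is *sharing incentives* (SI): each agent should do at least as well in the pool as alone. Zahedi and Freeman [16] recently introduced *credit fairness*, which gives past lenders priority over past borrowers. They prove that credit fairness and *Pareto efficiency* (PE) together imply SI, and they accordingly interpret it as a notion of stability as well as of fairness. Their mechanism, LendRecoup, is credit fair, PE and *online strategyproof* (OSP).

Working alone, however, is not the only alternative to the pool. Several agents whose peaks fall at different times could build a smaller pool and keep most of the benefit of sharing. A credit balance records what one agent has lent to the system, but not what a group could have achieved by itself. This leads to our question: *how well can a credit-fair pool hold on to groups?*

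We measure group stability by the *core ratio*, the factor by which a group's endowment must be reduced before the group can no longer improve the lot of all its members. We show that LendRecoup has a linear core ratio, as do static and dynamic max-min fairness (SMMF and DMMF). Up to a constant, LendRecoup protects groups no better than a mechanism that never shares anything.

We then design a mechanism, RepriceRecoup, that keeps the axiomatic guarantees of LendRecoup and has a polylogarithmic core ratio for equal endowments. A matching lower bound shows that its ratio is asymptotically the best that credit fairness and PE permit, when $n$ and $T$ are polynomially related.

Finally, we show that mechanisms that are only required to satisfy SI and PE can do strictly better. Strengthening the guarantee to individuals from SI to credit fairness therefore necessarily weakens the guarantee to groups. In very large pools the loss is exponential, from order $\log T$ to order $T$. Table 1 collects the results.

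| Mechanism | $T$ fixed, $n\to\infty$ | $n,T\to\infty$, polynomially related |
|---|---|---|
| Best PE | $H_T$ | $(1+o(1))\ln T$ |
| Best PE and SI | between $H_T$ and $32H_T$ | $\Theta(\log T)$ |
| Best PE and credit fair | between $T-1$ and $T$ | $(1+o(1))\ln n\,\ln T$ |
| SMMF, DMMF, LendRecoup | at least $\lfloor T/2\rfloor/2$ | $\Omega(\min\{n,T\})$ |

**Table 1.** Worst-case core ratios for equal endowments and truthful reports.

Our mechanisms do not know $T$, and their guarantees hold at every horizon simultaneously. The lower bounds hold even if $T$ is known. The upper bounds $H_T$ and $32H_T$ also hold for unequal endowments. In that case the bound for RepriceRecoup depends logarithmically on the ratio of the total endowment to the smallest one.

## 2 Related Work

The work closest to ours is that of Zahedi and Freeman [16], whose model, axiom and credit-adjusted caps we use. The model goes back to Freeman et al. [7], who analyze SMMF and DMMF. Vuppalapati et al. [15] propose the Karma mechanism to reduce long-run disparities between agents. Fikioris et al. [6] bound the gains from misreporting under DMMF, including gains by colluding agents. The participation guarantees in these papers concern individuals. To our knowledge, groups that withhold their endowments have not been studied in this model.

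The nearest online guarantees are for linear utilities. Azar et al. [1] give a primal-dual algorithm for online Fisher markets that is logarithmically competitive for the average ratio of utilities, and they prove a matching lower bound. Banerjee et al. [3, 4] use predictions to obtain logarithmic guarantees for Nash welfare and proportional fairness. As noted in [4], proportional fairness implies an approximate core guarantee. That implication scales a coalition's allocation up to the whole supply, a step that fails when utilities are capped. Our certification of an online allocation by prices follows the spirit of this literature and of the classical proof that market equilibria lie in the core. In a stochastic setting, Onyeze et al. [13] obtain approximate core outcomes for public goods with values that are i.i.d. across rounds.

Approximating the core by scaling utilities appears in Fain et al. [5], and approximating it by scaling endowments appears in Jiang et al. [9]. Our upper bounds use the more demanding of these two notions, and our lower bounds for classes of mechanisms hold for both. Our adversaries build on the shrinking-set constructions used in online matching [10] and load balancing [2]. Repeated market clearing with artificial budgets also appears in the pacing dynamics of Gao et al. [8].

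## 3 Preliminaries

There are $n$ agents. Agent $i$ contributes an endowment $e_i>0$ in every round. We write $e(S)=\sum_{i\in S}e_i$ and $E=e([n])$. Equal endowments are normalized to $e_i=1$. Let $H_k=1+1/2+\dots+1/k$.

In round $t$, agent $i$ has a demand $d_{i,t}\ge0$. A *mechanism* maps the reports made up to round $t$, deterministically, to real allocations $a_{i,t}\ge0$ with $\sum_i a_{i,t}\le E$. The agent's utility is $u_{i,t}=\min(a_{i,t},d_{i,t})$, and $U_{i,t}=\sum_{s\le t}u_{i,s}$. Round $t$ is a *shortage round* if $\sum_i d_{i,t}>E$. Except when discussing OSP, we identify reports with demands.

**Properties of Mechanisms.** A mechanism is *PE* if in each round either all demands are met or $\sum_i u_{i,t}=E$. It satisfies *SI* if $U_{i,t}\ge\sum_{s\le t}\min(d_{i,s},e_i)$ for all $i$ and $t$. It is *OSP* if, with the history and the other reports fixed, no agent can raise their utility in the current round by misreporting in that round. It is *anonymous* if relabeling the agents relabels the allocation accordingly.

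A mechanism is *credit fair* [16] if there are balances $c_{i,t}$, determined by the history before round $t$ and starting at $c_{i,1}=0$, that always satisfy the following conditions. Here $\Delta c_{i,t}=c_{i,t+1}-c_{i,t}$.

- **(CF1)** $\Delta c_{i,t}$ lies between $0$ and $e_i-u_{i,t}$, inclusive.
- **(CF2)** If $\sum_{j\ne i}(u_{j,t}-e_j)$ is positive, then $\Delta c_{i,t}$ is at least this amount.
- **(CF3)** $\sum_i\Delta c_{i,t}\le0$.
- **(CF4)** $a_{i,t}\ge\min(d_{i,t},\,e_i+\min(0,c_{i,t}))$.
- **(CF5)** If $a_{j,t}>\max(0,e_j+c_{j,t})$ for some $j$, then $a_{i,t}\ge\min(d_{i,t},e_i+c_{i,t})$ for all $i$.

We use one earlier result.

**Lemma 1** ([16, Lemma 1]). *For any PE mechanism and any balances satisfying (CF1)–(CF5), in every round with $\sum_i d_{i,t}\ge E$ we have $\Delta c_{i,t}=e_i-a_{i,t}=e_i-u_{i,t}$ for all $i$.*

SMMF and DMMF lexicographically maximize the minimum of $u_{i,t}/e_i$ and of $U_{i,t}/e_i$, respectively. About LendRecoup we need only the following facts. It is PE and uses the update $\Delta c_{i,t}=e_i-a_{i,t}$. In a shortage round it computes the caps $\min(d_{i,t},\max(0,e_i+c_{i,t}))$. If these sum to at least $E$, it divides the supply in proportion to endowments, subject to the caps.

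## 4 Group Stability

We begin with an instance on which three agents would prefer not to have joined a pool run by LendRecoup.

**Example 1.** There are six agents with unit endowments and the following demands.

| | $t=1,2,3$ | $t=4$ | $t=5$ | $t=6$ |
|---|---|---|---|---|
| Agent 1 | 7 | 0 | 0 | 0 |
| Agent 2 | 0 | 7 | 0 | 0 |
| Agent 3 | 0 | 0 | 7 | 0 |
| Agent 4 | 0 | 0 | 0 | 7 |
| Agents 5, 6 | 0 | 7 | 7 | 7 |

After three rounds, agents 2–6 hold three credits each. In each remaining round, LendRecoup gives two units to each of the three agents with positive demand. Agents 2, 3 and 4 thus obtain utility 2 each. By pooling only with one another, they would obtain 3 each.

Agents 5 and 6 earned their credits by lending to agent 1, but they redeem them partly at the expense of agents 2–4. No individual guarantee is violated, and yet the group loses.

### 4.1 Formal Definition

**Definition 1.** Fix a horizon $T$, a demand profile, the resulting allocation and $\alpha\ge1$. A nonempty coalition $S$ *$\alpha$-blocks* if there are amounts $y_{i,t}\in[0,d_{i,t}]$ such that
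$$\sum_{i\in S}y_{i,t}\le \frac{e(S)}{\alpha}\quad\text{for all }t\le T,\qquad \sum_{t\le T}y_{i,t}>U_{i,T}\quad\text{for all }i\in S.$$
The *core ratio* $\rho_T(M)$ of a mechanism $M$ is the infimum of the $\alpha\ge1$ for which no coalition $\alpha$-blocks on any demand profile.

We say that $S$ *strongly $\alpha$-blocks* if, using its full endowment $e(S)$ in each round, it can give every member utility greater than $\alpha U_{i,T}$. Dividing such an allocation by $\alpha$ shows that $S$ then $\alpha$-blocks. So when the core ratio is below $\alpha$, no group can multiply all of its members' utilities by more than $\alpha$.

Utilities are concave, so an allocation that no coalition $1$-blocks exists if all demands are known in advance [14]. The lower bounds below come from having to allocate online.

### 4.2 Properties

Our upper bounds rest on one lemma. We say that prices $\pi_1,\dots,\pi_T\ge0$ *cover* the pair $(i,t)$ if
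$$\sum_{s\le T}\min(\pi_s,\pi_t)\,u_{i,s}\ \ge\ e_i .$$
A covered pair remains covered when any of the prices are raised.

**Lemma 2.** *If $\pi$ covers every pair $(i,t)$ with $u_{i,t}<d_{i,t}$, then no coalition $\alpha$-blocks for $\alpha\ge\sum_t\pi_t$.*

*Proof.* Suppose that $S$ $\alpha$-blocks by means of $y$, and fix $i\in S$. Since $i$ can be made better off, $u_{i,t}<d_{i,t}$ in some round. Let $\lambda$ be the lowest price among such rounds. The covering condition implies $\lambda>0$. In every round with $\pi_t<\lambda$ we have $y_{i,t}\le d_{i,t}=u_{i,t}$. Therefore
$$\sum_t\pi_ty_{i,t}\ \ge\ \sum_t\min(\pi_t,\lambda)u_{i,t}+\sum_t\min(\pi_t,\lambda)(y_{i,t}-u_{i,t})\ \ge\ e_i+\lambda\sum_t(y_{i,t}-u_{i,t})\ >\ e_i .$$
Summing over $S$ gives $\frac{e(S)}{\alpha}\sum_t\pi_t>e(S)$, so $\alpha<\sum_t\pi_t$. ∎

We call a price sequence *$C$-sparse* if, for every $\lambda>0$, at most $C/\lambda$ rounds have price at least $\lambda$. Its $m$th largest price is then at most $C/m$, so its sum is at most $CH_T$.

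The next proposition extends Example 1. Its proof is in Appendix A.

**Proposition 1.** *Let endowments be equal and $n,T\ge2$. Every SI mechanism has core ratio at most $\min\{n,T\}$. LendRecoup, SMMF and DMMF each have core ratio at least $\frac12\lfloor\min\{n,T\}/2\rfloor$.*

We now show that part of this instability is shared by all credit-fair, PE mechanisms. Condition (CF4) protects the endowment of every agent who is not in debt. Condition (CF5) prevents anyone from entering debt while a creditor remains unsatisfied. Together they let an adversary shrink the usable part of the pool many times over.

**Lemma 3.** *Let endowments be equal. Fix integers $J,K\ge1$, integers $0=t_0<t_1<\dots<t_K$, and integers $g_1,\dots,g_J\ge K$ with $\sum_jg_j\le n-1$. Put*
$$\beta=\max_{j}\frac{g_j+\dots+g_J+JK}{g_j-K+1},\qquad \gamma=\min_k\Big(1-\frac{t_{k-1}}{t_k}\Big).$$
*If $T\ge\lfloor\beta t_K\rfloor+Jt_K$, then every credit-fair, PE mechanism has a demand profile on which some coalition strongly $\alpha$-blocks for all $1\le\alpha<JK\gamma/\beta$.*

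*Proof.* Choose disjoint groups $G_1,\dots,G_J\subseteq[n]\setminus\{1\}$ with $|G_j|=g_j$.

**Demands.** In each of the first $T_0=\lfloor\beta t_K\rfloor$ rounds, agent 1 demands $n+1$ and everyone else demands 0. Afterwards agent 1 always demands 0. The other agents outside the groups become *steady*, which means that they demand 1 in each round.

There follow $J$ phases of $t_K$ rounds each. The members of $G_j$ demand 0 until phase $j$ starts. They then become *active* and demand $n+1$ in each round. For each $k\in[K]$, after round $t_k$ of the phase, an active agent with the lowest cumulative utility *retires* and demands 0 from then on. When the phase ends, the remaining active agents become steady.

Any rounds after phase $J$ have zero demand. Since the mechanism is deterministic, this process defines a fixed demand profile.

**Credits.** Every round up to the end of phase $J$ is a shortage round. By Lemma 1, $c_{i,t+1}=t-U_{i,t}$ throughout. We prove two statements by induction on the round $t$, where $t$ is round $h$ of phase $j$:

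1. Every agent other than agent 1 has $c_{i,t}\ge0$.
2. Some agent who is active in round $t$ has $U_{i,t}\le\beta h$.

Statement 1 holds for $t=T_0+1$, when all these balances equal $T_0$. Suppose that it holds up to round $t$. By (CF4), each steady agent has received at least one unit in each round of the current phase. The agents who are not steady are agent 1, the retirees of earlier phases, and the members of $G_j,\dots,G_J$. There are at most $g_j+\dots+g_J+JK$ of them. Hence the total utility of $G_j$ so far is at most $h(g_j+\dots+g_J+JK)$. At least $g_j-K+1$ agents are active in round $t$, and Statement 2 follows by averaging.

Let $i$ be the agent in Statement 2. Since $U_{i,t}\le\beta t_K<T_0+1\le t$, we have $c_{i,t+1}>0$, that is, $a_{i,t}<1+c_{i,t}$. Also $a_{i,t}\le n<d_{i,t}$. By (CF5), every agent $i'$ must therefore receive at most $\max(0,1+c_{i',t})$. So nonnegative balances remain nonnegative, which is Statement 1 for round $t+1$.

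**The coalition.** Let $S$ consist of the $JK$ retirees. By Statement 2, the $k$th retiree of any phase has final utility at most $\beta t_k$. The coalition can give this agent all of its $JK\le n$ units in rounds $t_{k-1}+1,\dots,t_k$ of that phase. The agent is active in those rounds and obtains
$$JK(t_k-t_{k-1})\ \ge\ JK\gamma\,t_k\ >\ \alpha\beta t_k .$$
Different retirees use different rounds, so $S$ strongly $\alpha$-blocks. ∎

Our asymptotic statements use the following growth condition, which holds whenever $n$ and $T$ are polynomially related:
$$n,T\to\infty,\qquad \ln\ln n=o(\ln T),\qquad \ln\ln T=o(\ln n).\tag{G}$$

**Theorem 1.** *With equal endowments, every credit-fair, PE mechanism has core ratio*

1. *at least $T-1-o(1)$, when $T\ge2$ is fixed and $n\to\infty$;*
2. *at least $(1-o(1))\ln n\ln T$, under (G).*

*Both bounds are witnessed by strongly blocking coalitions.*

*Proof.* For part 1, apply Lemma 3 with $J=T-1$, $K=1$, $t_1=1$ and $g_j=g^{T-j}$. Here $g$ is an integer that tends to infinity slowly enough that $\sum_jg_j\le n-1$. Then $\gamma=1$, $\beta>1$ and $\beta\to1$. Eventually $\lfloor\beta t_K\rfloor+Jt_K=T$, and $JK\gamma/\beta\to T-1$.

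For part 2, fix $\varepsilon\in(0,1/2)$. Let $t_1=1$, $t_{k+1}=\lceil(1+\varepsilon)t_k\rceil$ and $K=\lfloor(1-\varepsilon)\ln T/\varepsilon\rfloor$. Induction gives $t_k\le((1+\varepsilon)^k-1)/\varepsilon$. Hence
$$t_K\le \frac{T^{1-\varepsilon}}{\varepsilon},\qquad \gamma\ge\frac{\varepsilon}{1+\varepsilon}.\tag{1}$$
Let $J=\lfloor(1-2\varepsilon)\ln n/\varepsilon\rfloor$ and $g_j=\lceil n^\varepsilon(1+\varepsilon)^{J-j}\rceil$. Summing the geometric series gives
$$g_j+\dots+g_J\le\frac{1+\varepsilon}{\varepsilon}\,g_j+J,\qquad \sum_jg_j\le \frac{n^{1-\varepsilon}}{\varepsilon}+J .$$
By (G), $JK=o(n^\varepsilon)$. So eventually $g_j\ge K$ and $\sum_jg_j\le n-1$, and moreover $\beta\le(1+o(1))(1+\varepsilon)/\varepsilon$. The construction takes at most $(\beta+J)t_K=O(T^{1-\varepsilon}\ln n)$ rounds, which is $o(T)$ by (G). Lemma 3 therefore applies, and
$$\frac{JK\gamma}{\beta}\ \ge\ (1-o(1))\,\frac{(1-\varepsilon)(1-2\varepsilon)}{(1+\varepsilon)^2}\,\ln n\ln T .$$
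Since $\varepsilon$ was arbitrary, the claim follows. ∎

## 5 RepriceRecoup Mechanism

We now give a mechanism that matches part 2 of Theorem 1. Like LendRecoup, it first tries to serve each agent up to the credit-adjusted endowment $\max(0,e_i+c_{i,t})$. Two changes matter for stability. When these claims exceed the supply, the mechanism rations them with a price. When there is no shortage, it changes balances only if (CF2) requires a change.

The price is computed from an artificial budget. Agent $i$ has a single budget of $e_i$ for the whole run. Each unit received in the past is charged at the *lower* of its original price and the current price. Given past prices $p_1,\dots,p_{t-1}\ge0$, the amount that $i$ can afford at price $p\in(0,1]$ is
$$q_{i,t}(p)=\frac1p\Big(e_i-\sum_{s<t}\min(p_s,p)\,u_{i,s}\Big).$$
This function is continuous, satisfies $q_{i,t}(1)\le e_i$, and tends to infinity as $p\to0$. Its positive part is nonincreasing in $p$.

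The procedure $\mathtt{Clear}(f,h)$ takes continuous floors $f_i:(0,1]\to[0,e_i]$ and caps $h_i\in[0,d_{i,t}]$ with $\sum_ih_i>E$. It considers the amounts
$$x_i(p)=\min\big(h_i,\ \max(f_i(p),\,q_{i,t}(p))\big).$$
It returns the *smallest* price $p_t\in(0,1]$ with $\sum_ix_i(p_t)=E$, and the allocation $a_{i,t}=x_i(p_t)$. This price exists because the sum is continuous, exceeds $E$ near $p=0$, and is at most $E$ at $p=1$. In rounds where $\mathtt{Clear}$ is not called, we set $p_t=0$.

We call agent $i$ *solvent* in a round that calls $\mathtt{Clear}$ if $a_{i,t}\le q_{i,t}(p_t)$. Since $a_{i,t}=u_{i,t}$, this is equivalent to $\sum_{s\le t}\min(p_s,p_t)u_{i,s}\le e_i$.

**Lemma 4.** *In a round $t$ that calls $\mathtt{Clear}(f,h)$:*

- *(a) If $a_{i,t}<h_i$, then $p$ covers $(i,t)$.*
- *(b) If $i$ is not solvent, then $a_{i,t}\le f_i(p_t)$.*
- *(c) At least one agent is solvent.*
- *(d) If $i$ is solvent and $p_t\ge\lambda>0$, then $\sum_{s\le t:\,p_s\ge\lambda}u_{i,s}\le e_i/\lambda$.*

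*Proof.* If $a_{i,t}<h_i$, then $a_{i,t}\ge q_{i,t}(p_t)$, which rearranges to give (a). Part (b) follows from $a_{i,t}\le\max(f_i(p_t),q_{i,t}(p_t))$.

For (c), suppose that nobody is solvent. By (b), $q_{i,t}(p_t)<e_i$ for all $i$. The same inequalities hold at a slightly smaller price $p$, where consequently $\sum_ix_i(p)\le E$. By continuity there is a clearing price at most $p$, contradicting the choice of $p_t$.

For (d), every unit in the sum is charged at least $\lambda$ in the solvency inequality. ∎

**Algorithm 1: RepriceRecoup.** Start with all balances equal to zero. In round $t$, let $\kappa_i=\max(0,e_i+c_{i,t})$ and $\bar d_i=\min(d_{i,t},\kappa_i)$.

1. **No shortage.** Set $a_{i,t}=d_{i,t}$. Let $\sigma=E-\sum_id_{i,t}$ and $P_t=\{i:e_i-d_{i,t}>\sigma\}$.
   - If $P_t=\emptyset$, leave all balances unchanged.
   - Otherwise set $\Delta c_{i,t}=e_i-d_{i,t}-\sigma/|P_t|$ for $i\in P_t$, and $\Delta c_{i,t}=e_i-d_{i,t}$ for $i\notin P_t$.
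2. **Shortage with $\sum_i\bar d_i>E$.** Call $\mathtt{Clear}$ with floors $f_i\equiv e_i$ and caps $h_i=\bar d_i$. Set $\Delta c_{i,t}=e_i-a_{i,t}$.
3. **Shortage with $\sum_i\bar d_i\le E$.** Set $a_{i,t}=\min(d_{i,t},\kappa_i+xe_i)$, with $x\ge0$ chosen so that the total is $E$. Set $\Delta c_{i,t}=e_i-a_{i,t}$.

**Example 2.** On the instance of Example 1, the first three rounds use Branch 3 and give everything to agent 1. The last three rounds use Branch 2, with the following outcome.

| | $t=4$ | $t=5$ | $t=6$ |
|---|---|---|---|
| Price | $1/2$ | $3/10$ | $1/4$ |
| Agent 2 | $2$ | $0$ | $0$ |
| Agent 3 | $0$ | $10/3$ | $0$ |
| Agent 4 | $0$ | $0$ | $4$ |
| Agents 5, 6 | $2$ | $4/3$ | $1$ |

Agents 2–4 receive $28/3$ in total. This exceeds the 9 units they could use on their own, so they no longer block.

The algorithm treats agents symmetrically. In each round it either meets all demands or allocates $E$ units without exceeding any demand. This gives the following.

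**Proposition 2.** *RepriceRecoup is anonymous and Pareto efficient.*

**Theorem 2.** *RepriceRecoup is credit fair.*

*Proof.* **Conditions (CF1)–(CF3).** In a shortage round, $\Delta c_{i,t}=e_i-u_{i,t}=\sum_{j\ne i}(u_{j,t}-e_j)$, and these changes sum to zero. All three conditions hold.

In any other round, $\sum_{j\ne i}(u_{j,t}-e_j)=e_i-d_{i,t}-\sigma$, so the premise of (CF2) holds exactly for $i\in P_t$. If $P_t=\emptyset$, the zero update satisfies all three conditions. Otherwise each $i\in P_t$ has $0<e_i-d_{i,t}-\sigma\le\Delta c_{i,t}\le e_i-u_{i,t}$, and each $i\notin P_t$ has $\Delta c_{i,t}=e_i-u_{i,t}$. The changes sum to $\sigma-\sigma=0$.

**Condition (CF4).** Every branch gives $a_{i,t}\ge\min(d_{i,t},\kappa_i,e_i)$, and $\min(\kappa_i,e_i)\ge e_i+\min(0,c_{i,t})$.

**Condition (CF5).** In Branch 2 nobody receives more than $\kappa_i$. In Branches 1 and 3 everybody receives at least $\bar d_i\ge\min(d_{i,t},e_i+c_{i,t})$. ∎

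To state the main guarantee, define
$$\Lambda=\max\ \sum_{j=1}^n\frac{e_{i_j}}{e_{i_1}+\dots+e_{i_j}},$$
where the maximum is over orderings $i_1,\dots,i_n$ of the agents. For equal endowments, $\Lambda=H_n$. In general $\Lambda\le1+\ln(E/\min_ie_i)$, because each term after the first is at most the increase in the logarithm of the denominator.

**Theorem 3.** *For all endowments and all $T$, RepriceRecoup has core ratio at most $(\Lambda+4)H_T$.*

*Proof.* An agent with unmet demand was stopped either by the budget or by the credit cap. The prices $p$ cover the first case, and we construct prices $w$ that cover the second.

**Step 1: $p$ is $\Lambda$-sparse.** Fix $\lambda>0$, and let $t_1<\dots<t_m$ be the rounds with price at least $\lambda$. Define
$$N_r=\Big\{i:\ \sum_{r'\le r}u_{i,t_{r'}}\le e_i/\lambda\Big\},$$
so that $N_1\supseteq\dots\supseteq N_m$. By Lemma 4(d), $N_r$ contains every agent who is solvent in round $t_r$. By Lemma 4(c), it is nonempty. By Lemma 4(b), each agent outside $N_r$ receives at most their endowment in round $t_r$. The members of $N_r$ therefore receive at least $e(N_r)$ in total.

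For $i\in N_1$, let $r(i)$ be the last index with $i\in N_{r(i)}$. Then
$$m\ \le\ \sum_{r=1}^m\sum_{i\in N_r}\frac{u_{i,t_r}}{e(N_r)}\ \le\ \frac1\lambda\sum_{i\in N_1}\frac{e_i}{e(N_{r(i)})}\ \le\ \frac\Lambda\lambda .$$
For the last inequality, order $N_1$ by nonincreasing $r(i)$. The set $N_{r(i)}$ then contains $i$ and all of its predecessors.

**Step 2: prices for agents without credit.** Say that round $t$ *counts for* $i$ if it is a shortage round, or if it is not a shortage round and $P_t$ is neither $\emptyset$ nor $\{i\}$. A round that counts for someone counts for all but at most one agent.

If round $t$ does not count for $i$, then $\Delta c_{i,t}\ge0$. If it does, then
$$\Delta c_{i,t}\ \ge\ e_i/2-u_{i,t}.\tag{2}$$
The only case of (2) that needs checking is $i\in P_t$. There $|P_t|\ge2$ and $\sigma<e_i$, so $\sigma/|P_t|<e_i/2$.

Let $\tau_i(t)$ be the number of rounds up to $t$ that count for $i$. Define
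$$w_t=\max\{2/\tau_i(t):\ t\text{ counts for }i\},$$
with $w_t=0$ if round $t$ counts for nobody.

We claim that $w$ covers $(i,t)$ whenever $t$ is a shortage round and $c_{i,t+1}\le0$. Summing the changes in $i$'s balance and using (2), we find that $i$ has utility at least $\tau_i(t)e_i/2$ in the rounds $s\le t$ that count for $i$. These rounds include $t$, and each has $w_s\ge2/\tau_i(s)\ge2/\tau_i(t)$. The claim follows.

**Step 3: $w$ is $4$-sparse.** Fix $\lambda>0$ and let $R=\{t\le T:w_t\ge\lambda\}$, which we may assume is nonempty. Each $t\in R$ has a *witness*, an agent $i$ for whom $t$ counts and $\tau_i(t)\le2/\lambda$.

Let $i$ be a witness for the last round of $R$. Then at most $2/\lambda$ rounds of $R$ count for $i$. Let $R'$ be the set of the other rounds of $R$. Each of them counts for every agent except $i$. If $R'$ is nonempty, let $i'\ne i$ be a witness for its last round. All rounds of $R'$ count for $i'$, so $|R'|\le2/\lambda$. Hence $|R|\le4/\lambda$.

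**Step 4: combining the prices.** Suppose that $u_{i,t}<d_{i,t}$, so that $t$ is a shortage round. If $a_{i,t}<\bar d_i$, then the round uses Branch 2, and $p$ covers $(i,t)$ by Lemma 4(a). Otherwise $\bar d_i\le a_{i,t}<d_{i,t}$, which forces $a_{i,t}\ge\kappa_i\ge e_i+c_{i,t}$. Then $c_{i,t+1}\le0$, and $w$ covers $(i,t)$ by Step 2.

Thus $p+w$ covers every such pair. Its sum is at most $(\Lambda+4)H_T$, and Lemma 2 completes the proof. ∎

Together with Theorem 1, this determines the optimal ratio.

**Corollary 1.** *With equal endowments and under (G), the best core ratio of a credit-fair, PE mechanism is $(1+o(1))\ln n\ln T$, and RepriceRecoup attains it.*

No anonymous, credit-fair, PE mechanism is fully strategyproof in general [16]. RepriceRecoup has the same incentive guarantee as LendRecoup, as we prove in Appendix B.

**Theorem 4.** *RepriceRecoup is online strategyproof.*

## 6 The Price of Credit Fairness

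We now separate the two logarithms in Corollary 1. The factor $\ln T$ is the cost of allocating online, and in large pools this cost can be determined exactly.

Let *Reprice* be the mechanism that meets all demands when there is no shortage, and otherwise calls $\mathtt{Clear}$ with floors $f_i\equiv0$ and caps $h_i=d_{i,t}$.

**Theorem 5.** *Reprice is PE and has core ratio at most $H_T$, for all endowments and all $T$. Conversely, with equal endowments, every mechanism has core ratio*

1. *at least $H_T-o(1)$, when $T$ is fixed and $n\to\infty$;*
2. *at least $(1-o(1))\ln T$, when $T\to\infty$ and $n/\ln T\to\infty$.*

*Proof.* PE is immediate. By Lemma 4(a), $p$ covers every pair with unmet demand. Fix $\lambda>0$ and consider the rounds with price at least $\lambda$. By Lemma 4(b), an agent is solvent in each such round in which they receive a positive amount. Applying Lemma 4(d) to the last of these shows that agent $i$ receives at most $e_i/\lambda$ over all such rounds. Each of the rounds allocates $E$ units, so there are at most $1/\lambda$ of them. Thus $p$ is $1$-sparse, and Lemma 2 gives the upper bound.

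For the lower bounds, fix integers $0=t_0<\dots<t_K\le T$ and positive integers $m_1,\dots,m_K$ with sum $\ell<n$. Every agent demands $n$ until retiring and 0 afterwards. After round $t_k$, the $m_k$ remaining agents with the lowest cumulative utilities retire. At that moment each of the $n-\ell$ agents who never retire has at least as much utility as any of these retirees. So each of these retirees has utility at most $nt_k/(n-\ell)$.

The coalition of all $\ell$ retirees can divide its supply in rounds $t_{k-1}+1,\dots,t_k$ equally among the $m_k$ agents who retire after round $t_k$. It therefore strongly $\alpha$-blocks whenever
$$1\le\alpha<\Big(1-\frac\ell n\Big)\min_k\frac{\ell}{m_k}\Big(1-\frac{t_{k-1}}{t_k}\Big).$$
For part 1, take $K=T$, $t_k=k$ and $m_k=T!/k$. Then $\ell=T!\,H_T$, and the bound equals $(1-\ell/n)H_T$. For part 2, take $m_k=1$, with $K$ and $t_k$ as in (1). The bound is at least $(1-o(1))\frac{1-\varepsilon}{1+\varepsilon}\ln T$, and $\varepsilon$ is arbitrary. ∎

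One might suspect that the factor $\ln n$ is the cost of protecting individuals at all, so that SI would already force it. This is not the case.

**Theorem 6.** *For all endowments, there is a PE mechanism that satisfies SI and has core ratio at most $32H_T$ for every $T$.*

The proof is in Appendix C. SI allows a mechanism to give an agent less than their endowment after that agent has gained from sharing. Our mechanism records these gains in separate accounts for each scale of prices and draws on them when the pool becomes tight. Credit fairness rules this out in the construction of Lemma 3, because the agents who gained are still protected by credits earned from agent 1.

For equal endowments and PE mechanisms, strengthening SI to credit fairness therefore multiplies the best core ratio by $\Theta(\log n)$ under (G). In the limit of large pools, it raises the best ratio from $\Theta(\log T)$ to $\Theta(T)$.

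## 7 Conclusion

We studied whether groups, as well as individuals, have reason to join a shared pool. LendRecoup and the max-min mechanisms offer groups little protection in the worst case. Rationing credit claims with a price reduces the core ratio to $(H_n+4)H_T$ for equal endowments, while preserving credit fairness, PE and OSP. Under (G) this ratio is asymptotically optimal, and its dependence on $n$ disappears if credit fairness is relaxed to SI.

Several questions remain. Our guarantees assume truthful reports, and we do not know the best core ratio of a fully strategyproof mechanism. The lower bound for credit fairness uses credits that are earned from one agent and honored by others, so it would be interesting to know whether bilateral or expiring credits avoid it. Finally, our analysis is worst-case, and it remains to measure how often blocking coalitions arise in real workloads.

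## A Omitted Material from Section 4

### A.1 Proof of Proposition 1

**Upper bound.** A coalition that $n$-blocks has at most one unit per round. It cannot give any member more than SI already guarantees, so the core ratio is at most $n$.

Next, suppose that $U_{i,T}<1$. SI gives $\sum_t\min(d_{i,t},1)<1$, so all of $i$'s demands are below 1. SI then implies that all of them are met. Hence every agent with unmet demand has $U_{i,T}\ge1$, and the prices $\pi_t=1$ satisfy Lemma 2. The core ratio is therefore at most $T$.

**LendRecoup and SMMF.** Let $\ell=\lfloor\min\{n,T\}/2\rfloor$. We may assume $\ell>2$, since core ratios are at least 1. Let $S$ be a set of $\ell$ agents that excludes agent 1.

In rounds $1,\dots,\ell$, agent 1 demands $n+1$ and all others demand 0. In round $\ell+r$, for $r\in[\ell]$, the $r$th member of $S$ and all agents outside $S\cup\{1\}$ demand $n+1$. All other demands are 0.

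We claim that in round $\ell+r$ each of the $n-\ell$ demanding agents receives $n/(n-\ell)\le2$. For SMMF this is immediate. For LendRecoup we use induction on $r$. Each demanding agent earned $\ell$ credits in the first $\ell$ rounds and has lost at most one credit per round since. Their balance is thus at least $\ell-(r-1)\ge1$, and their cap is at least 2. The caps sum to at least $2(n-\ell)\ge n$, and equal division respects them. This proves the claim.

On its own, $S$ can give each member $\ell$ units. It therefore strongly $\alpha$-blocks for every $1\le\alpha<\ell/2$.

**DMMF.** In round $r\le\ell$, the $r$th member of $S$ demands 2 and everyone else demands 0. In round $\ell+1$ everyone demands $n$. Later demands are 0.

In round $\ell+1$, DMMF gives $n/(n-\ell)\le2$ to each outsider and nothing to $S$. With two units per round, $S$ can reproduce its utilities from the first $\ell$ rounds and share two further units in round $\ell+1$. So $S$ $(\ell/2)$-blocks. ∎

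## B Omitted Material from Section 5

### B.1 Proof of Theorem 4

Within a single round, RepriceRecoup rations along a fixed path. We use the standard argument for uniform and fixed-path rationing [11, 12].

Fix the history before round $t$, and consider the following *offer vectors*:

- $\big(\min(\kappa_i,\max(e_i,q_{i,t}(p)))\big)_i$ for $p\in(0,1]$;
- $(\kappa_i+xe_i)_i$ for $x\ge0$;
- $(\infty,\dots,\infty)$.

These vectors do not depend on the reports in round $t$. They are totally ordered coordinatewise, because $\max(e_i,q_{i,t}(p))$ is nonincreasing in $p$. Every branch of Algorithm 1 selects one offer vector and gives each agent the minimum of their report and their offer.

Let $v$ be the vector selected when agent $i$ is truthful, and let $v'$ be the one selected after a misreport by $i$. Suppose that the misreport is profitable. Then $i$'s true demand is unmet under truthful reporting, so $i$ receives exactly $v_i$ and all $E$ units are allocated. After the misreport $i$ receives more than $v_i$. This requires $v'_i>v_i$, and hence $v'\ge v$. Every other agent then receives at least as much as before, so the total allocation exceeds $E$. This is a contradiction. ∎

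## C Omitted Material from Section 6

### C.1 Proof of Theorem 6

Write $b_{i,t}=\min(d_{i,t},e_i)$ for the stand-alone utility of agent $i$ in round $t$. Let $I_t=\sum_i(e_i-b_{i,t})$ be the endowment left idle by its owners.

A price $p\in(0,1]$ has *class* $k\in\{0,1,\dots\}$ if $2^{-k}\le p<2^{1-k}$. A round with a positive price has the class of that price. For each $k$, fix a continuous function $\varphi_k:(0,1]\to[0,1]$ that equals 1 on class $k$ and vanishes outside classes $k-1$, $k$ and $k+1$. Linear interpolation gives such a function.

**The mechanism.** Each agent $i$ has accounts $z_{i,0},z_{i,1},\dots$, all initially zero. If there is no shortage, the mechanism meets all demands and leaves the accounts unchanged. In a shortage round it calls $\mathtt{Clear}$ with
$$h_i=d_{i,t},\qquad f_i(p)=\max\Big(0,\ b_{i,t}-\sum_k\varphi_k(p)\,z_{i,k}\Big).$$
This mechanism is PE. After a shortage round it updates the accounts in three steps.

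1. Each agent with $a_{i,t}<b_{i,t}$ withdraws the shortfall $b_{i,t}-a_{i,t}$ from their accounts, in proportion to the amounts $\varphi_k(p_t)z_{i,k}$. No account becomes negative, because $a_{i,t}\ge f_i(p_t)$.
2. All withdrawals from accounts with index $k$ are placed in *pot* $k$. The amount $I_t$ is added to the pot whose index is the class of $p_t$.
3. The *gain* of agent $i$ is $\max(0,a_{i,t}-b_{i,t})$. Each pot $k$ is deposited into the accounts $z_{i,k}$ in proportion to the gains.

Since $\sum_ia_{i,t}=E$, the total gain equals the total shortfall plus $I_t$. This is also the total content of the pots. So each agent's deposits add up to exactly their gain, and the pots are empty if there are no gains.

**Sharing incentives.** By induction,
$$0\le\sum_kz_{i,k}\le U_{i,t}-\sum_{s\le t}b_{i,s}$$
after every round $t$. Hence SI holds.

**Three facts about the accounts.** Fix $k$ and put $L=2^k$.

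- **(A1)** At all times, $\sum_iz_{i,k}$ equals the sum of $I_t$ over the class-$k$ rounds so far.
- **(A2)** At all times, $z_{i,k}\le2Le_i$.
- **(A3)** The total shortfall of agent $i$ over all class-$k$ rounds is at most $4Le_i$.

Fact (A1) holds because every withdrawal is redeposited under the same index.

For the other two facts, note that an agent with a positive gain has $a_{i,t}>b_{i,t}\ge f_i(p_t)$ and is therefore solvent. By Lemma 4(d), for every $j$, agent $i$'s total gain in rounds of class at most $j$ is at most $2^je_i$.

Account $k$ receives deposits only in rounds of class at most $k+1$, which gives (A2). Shortfalls in class-$k$ rounds are withdrawn only from accounts with index at most $k+1$. Those accounts receive deposits only in rounds of class at most $k+2$, which gives (A3).

**There are at most $8L$ rounds of class $k$.** Let these rounds be $t_1<\dots<t_m$, and suppose that $m>6L$. Define
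$$N_r=\Big\{i:\ \sum_{r'\le r}u_{i,t_{r'}}\le Le_i\Big\}.$$
These sets are nested. By Lemma 4(c) and (d), $N_r$ is nonempty and contains every agent who is solvent in round $t_r$. Let $F=N_{6L}$.

For $i\in F$, fact (A3) gives $\sum_{r\le6L}b_{i,t_r}\le Le_i+4Le_i$. So agent $i$ left at least $Le_i$ units idle in the first $6L$ class-$k$ rounds. By (A1), $\sum_iz_{i,k}\ge L\,e(F)$ at all later times.

Consider a round $t_r$ with $r>6L$, and take the account values at its start. An agent $i\notin N_r$ is not solvent. Since $\varphi_k(p_{t_r})=1$, Lemma 4(b) and (A2) give
$$a_{i,t_r}\ \le\ \max(0,\,e_i-z_{i,k})\ \le\ e_i-\frac{z_{i,k}}{2L}.$$
The rest of the supply goes to $N_r$. Using (A2) again,
$$\sum_{i\in N_r}u_{i,t_r}\ \ge\ e(N_r)+\sum_{i\notin N_r}\frac{z_{i,k}}{2L}\ \ge\ \sum_i\frac{z_{i,k}}{2L}\ \ge\ \frac{e(F)}2 .$$
Now sum over $r>6L$. Each such $N_r$ is contained in $F$, and agent $i$ receives at most $Le_i$ over the rounds $t_r$ with $i\in N_r$. Hence $(m-6L)\,e(F)/2\le L\,e(F)$. Since $e(F)>0$, we obtain $m\le8L$.

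**The core ratio.** Let $\lambda\in(0,1]$ have class $k$. Every round with price at least $\lambda$ has class at most $k$. The number of such rounds is at most
$$\sum_{j\le k}8\cdot2^j<16\cdot2^k<\frac{32}{\lambda}.$$
No price exceeds 1, so $p$ is $32$-sparse. By Lemma 4(a), $p$ covers every pair with unmet demand. Lemma 2 then gives a core ratio of at most $32H_T$. ∎
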